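\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\T}{\boldsymbol{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Optimal Point-wise Implementation of Convolutional Filters with Integral Operators in RKHS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graphon $W$ induces the reproducing kernel $K=W\square W$, and the value of a filtered signal at a node is an inner product in the associated reproducing kernel Hilbert space (RKHS). We determine how many evaluations of $W$ are needed to compute this value. One random set of $Q$ evaluations implements, at a given node, every continuous filter on every signal of the RKHS. Up to logarithmic factors, the error is at most the modulus of continuity of the filter at scale $Q^{-1/2}$, where frequency is measured by the signed eigenvalues $\lambda|\lambda|$ of $K$ and not by the eigenvalues $\lambda$ of $W$. In particular, on an arbitrary measurable graphon, a filter with two bounded derivatives costs $\widetilde O(\varepsilon^{-2})$ evaluations at accuracy $\varepsilon$, whatever its degree. This is the price of one Monte Carlo integral, whereas filtering on a sampled graph costs $\varepsilon^{-4}$. The result extends to digraphons. Conversely, the resolution $Q^{-1/2}$ is optimal at each frequency between $2Q^{-1/2}$ and $1/2$, even for adaptive algorithms. As a consequence, up to logarithms, filters of smoothness $\alpha$ cost $\varepsilon^{-\max\{2,4/\alpha\}}$ evaluations on graphons and $\varepsilon^{-\max\{2,2/\alpha\}}$ evaluations when the shift is itself a reproducing kernel.
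\end{abstract}

\section{Introduction}

In algebraic signal processing a convolutional filter is a function of a shift operator~\cite{puschel}. For continuous models of large networks the shift is an integral operator
\[
(\T_{W}f)(v)=\int W(v,x)f(x)\,d\mu(x),
\]
whose symbol $W$ is a graphon~\cite{gsp}. Parada-Mayorga, Ribeiro and Bazerque~\cite{source} study these filters in the range of $\T_W$. This range is a reproducing kernel Hilbert space (RKHS) whose kernel is the box product
\[
K(v,x)=(W\square W)(v,x)=\int W(v,y)W(y,x)\,d\mu(y).
\]
They show that the value at $v$ of a filtered signal is the inner product of the input with a function $q_v$ built from box powers of $K$. They put forward this point-wise representation as a computational tool, to be used once the box powers have been precomputed. They also ask how well frequency behavior can be captured by finite expansions in the kernel functions $k_t=K(\cdot,t)$.

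The cost of this program is left open in~\cite{source}. A single value of $K$ is already an integral, and a filter of degree $R$ involves $R$ nested integrals. We therefore ask the following question. \emph{How many evaluations of the symbol are needed to compute a filtered signal at one node with accuracy $\varepsilon$?}

The usual approach is to sample $n$ nodes and to filter on the induced graph. Its error is at best of order $n^{-1/2}$~\cite{rosasco,keriven,transfer}, so it reads $n^2\approx\varepsilon^{-4}$ values. Sampling paths, as in the von Neumann--Ulam scheme~\cite{forsythe}, costs $\varepsilon^{-2}(\sum_r|h_r|)^2$ for a polynomial $\sum_rh_r\lambda^r$, and the second factor can be exponential in the degree. Optimal Monte Carlo methods are known for Fredholm equations~\cite{heinrichmathe,heinrich}, but they concern one well conditioned resolvent of a smooth symbol.

For rough symbols the closest results come from sublinear linear algebra. The eigenvalues of a symmetric matrix with bounded entries can be estimated to normalized accuracy $\varepsilon$ from $\widetilde O(\varepsilon^{-4})$ entries, and from about $\varepsilon^{-3}$ entries in the positive semidefinite case~\cite{bddmr,sw}. Here $\widetilde O$ hides powers of $\log(1/\varepsilon)$. Approximate eigenvectors are studied in~\cite{mw,bmr}. Lower bounds of order $\varepsilon^{-4}$ for eigenvalues are known for non-adaptive algorithms~\cite{sw}, and for adaptive ones in a model with error relative to the Frobenius norm~\cite{mww}. These works do not determine the cost of applying a filter.

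We show that filtering can be done at the cost of a single Monte Carlo integral, with no assumption of smoothness, positive semidefiniteness or spectral gap. The condition on the filter is expressed by the kernel of~\cite{source}: the response should be Lipschitz as a function of the signed eigenvalues of $K$. Our contributions are the following.

\begin{list}{}{\setlength{\labelwidth}{24pt}\setlength{\leftmargin}{30pt}}
\item[{\bf (C1)}] \textit{Filtering at Monte Carlo cost:} From $\widetilde O(\delta^{-2})$ non-adaptive evaluations of the symbol we construct finite kernel expansions of all the functions $q_v$ at a node $v$. The centers do not depend on the filter. The error, in the RKHS norm, is governed by the oscillation of the filter over windows of width $\delta$ in the spectrum of $K$ (Theorem~\ref{thm_upper} and Corollary~\ref{cor_point}). The same holds for digraphons (Corollary~\ref{cor_di}). No box product is ever computed.
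\item[{\bf (C2)}] \textit{A resolution limit across the spectrum:} With $Q$ adaptive evaluations of a graphon, one cannot in general resolve the spectrum of $K$ on scales appreciably finer than $Q^{-1/2}$. This holds separately at each frequency (Theorem~\ref{thm_lower}), so the frequency variable in (C1) is forced by the problem.
\item[{\bf (C3)}] \textit{The cost of smooth filters:} We find the optimal exponent for every H\"older class of filters, both for graphons and for reproducing kernels (Theorem~\ref{thm_rates}). The Monte Carlo rate begins at two derivatives for graphons and at one derivative for kernels.
\end{list}

\textbf{Organization.} Section~\ref{sec_model} describes the signal models and the measure of cost. Section~\ref{sec_upper} presents the finite representations. Section~\ref{sec_lower} gives the resolution limit and the optimal rates, and Section~\ref{sec_disc} concludes. The proofs of the theorems are in the supplementary material.

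\section{Filters with Integral Operators and Their Cost}\label{sec_model}

Let $(\cX,\mu)$ be a standard probability space, for instance $[0,1]$ or the node set of a finite graph. Let $S:\cX\times\cX\to[-1,1]$ be a symmetric measurable symbol, and write $\T=\T_S$ and $\psi_x=S(\cdot,x)$. Signals and filters are real valued. The letters $c$ and $C$ denote positive absolute constants.

\subsection{The Graphon Model and the Kernel Model}

We treat two models at once, and distinguish them by an exponent $\kappa$.
\begin{itemize}
\item \emph{Graphon model, $\kappa=2$.} The symbol $S$ is arbitrary, $K=S\square S$, and $\cF=L_2(\mu)$. The space $\cH(K)$ consists of the functions $f(x)=(\T g)(x)=\langle g,\psi_x\rangle_{L_2}$, and $\|f\|_{\cH(K)}$ is the least norm of such a $g$.
\item \emph{Kernel model, $\kappa=1$.} The symbol $S=K$ is a reproducing kernel with separable RKHS, and $\cF=\cH(K)$.
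\end{itemize}
In both models $\T$ is a self-adjoint contraction on $\cF$, and
\begin{equation}\label{eq_cov}
\|\psi_x\|_\cF\le1,\qquad K(x,x')=\langle\psi_x,\psi_{x'}\rangle_\cF,\qquad\int\psi_x\otimes\psi_x\,d\mu(x)=\T^\kappa .
\end{equation}
A \emph{filter} is a continuous function $h:[-1,1]\to\bR$, acting as $h(\T)$. It preserves $\cH(K)$; in the graphon model $h(\T)\T g=\T h(\T)g$. Thus $(h(\T)f)(v)$ is defined at every node for $f\in\cH(K)$, and
\begin{equation}\label{eq_qv}
(h(\T)f)(v)=\langle f,q_v\rangle_{\cH(K)}
\end{equation}
for a unique $q_v\in\cH(K)$. When $h(\T)$ is a polynomial in $\T_K$, this is the point-wise representation of~\cite{source}.

\begin{definition}
The \emph{RKHS frequency} of $\lambda\in[-1,1]$ is $\sigma(\lambda)=\sign(\lambda)|\lambda|^\kappa$. The \emph{RKHS modulus} of a filter is
\[
\omega_h(\delta)=\sup\{|h(\lambda)-h(\lambda')|:\ |\sigma(\lambda)-\sigma(\lambda')|\le\delta\}.
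\]
\end{definition}

If $\lambda$ is an eigenvalue of the shift, then $|\sigma(\lambda)|$ is the corresponding eigenvalue of $\T_K$.

\subsection{The Cost of a Point-wise Evaluation}

An algorithm knows $h$ and $v$. It may draw nodes from $\mu$, and it may evaluate $S$ and $f$ at points of its choice. It is \emph{non-adaptive} if these points do not depend on the values it has seen. We count evaluations and do not count arithmetic.

\begin{definition}
Fix one of the two models, with $\cX=[0,1]$ and Lebesgue measure. The \emph{minimal error} $e_Q(h)$ is the infimum of all $\varepsilon$ with the following property. Some randomized, possibly adaptive algorithm makes at most $Q$ evaluations and returns $(h(\T)f)(v)$ within $\varepsilon$ with probability at least $2/3$. This must hold for every symbol of the model with values in $[0,1]$, every node $v$, and every $f$ with $\|f\|_{\cH(K)}\le1$.
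\end{definition}

For $h(\lambda)=\lambda$ the task is to compute one integral, and $e_Q(h)$ is of order $Q^{-1/2}$.

\section{Finite RKHS Representations at Monte Carlo Cost}\label{sec_upper}

Our main result approximates a whole filtered signal by a finite expansion.

\begin{theorem}\label{thm_upper}
Let $0<\delta<1/2$ and $\ell=\lceil\log_2(1/\delta)\rceil$. In either model there is a non-adaptive randomized algorithm with the following property. Let $u\in\cF$ satisfy $\|u\|_\cF\le1$ and $\sup|u|\le1$. The algorithm draws a set $\cT$ of at most $C\delta^{-2}\ell^{9}$ nodes and makes at most $C\delta^{-2}\ell^{9}$ evaluations of $S$ and $u$. From these values it assigns coefficients $a_0(h)$ and $a_t(h)$, $t\in\cT$, to every filter. With probability at least $9/10$,
\begin{equation}\label{eq_main}
\Big\|h(\T)u-a_0(h)\,u-\sum_{t\in\cT}a_t(h)\,S(\cdot,t)\Big\|_\cF\le C\ell^3\,\omega_h(\delta)
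\end{equation}
holds for all filters $h$ simultaneously.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_upper}.
\end{proof}

The algorithm treats each dyadic frequency band $|\lambda|\approx2^{-j}$ separately. Ignoring logarithms, $d=|\lambda|^{-\kappa}$ random centers represent the shift up to a remainder of norm $|\lambda|/4$. This coarse approximation is far from accurate, but the remainder has a rapidly convergent Neumann series in the band. The terms of that series are estimated without bias by chains of $d\times d$ blocks of the symbol. The band requires relative accuracy $\eta=\delta|\lambda|^{-\kappa}$, so $\eta^{-2}$ independent chains suffice. The cost $d^2\eta^{-2}=\delta^{-2}$ is the same in every band.

Several of these ingredients have precedents. The coarse approximation is of Nystr\"om type~\cite{rudi}. Removing a main part and sampling the remainder is the principle of~\cite{heinrichmathe,heinrich}. Requiring less relative accuracy at smaller eigenvalues appears in~\cite{sw}. The bands are assembled with the Helffer--Sj\"ostrand formula~\cite{hs}.

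\subsection{Implications for Point-wise Filtering}

\begin{corollary}\label{cor_point}
Fix $v\in\cX$ and run the algorithm with $u=S(\cdot,v)$. With probability at least $9/10$,
\begin{equation}\label{eq_point}
\Big|(h(\T)f)(v)-a_0(h)f(v)-\sum_{t\in\cT}a_t(h)f(t)\Big|\le C\ell^3\,\omega_h(\delta)\,\|f\|_{\cH(K)}
\end{equation}
for all filters $h$ and all $f\in\cH(K)$. In particular, for $Q\ge C$,
\begin{equation}\label{eq_eQ}
e_Q(h)\le C(\log Q)^8\,\omega_h(Q^{-1/2}).
\end{equation}
\end{corollary}
\begin{proof}
In both models $f(x)=\langle g,\psi_x\rangle_\cF$ for some $g$ with $\|g\|_\cF=\|f\|_{\cH(K)}$, and $(h(\T)f)(v)=\langle g,h(\T)\psi_v\rangle_\cF$. Pairing the vector in~\eqref{eq_main} with $g$ gives~\eqref{eq_point}. For~\eqref{eq_eQ}, take $\delta=Q^{-1/2}(\log Q)^5$ and use $\omega_h(m\delta')\le\lceil m\rceil\,\omega_h(\delta')$.
\end{proof}

By~\eqref{eq_qv}, inequality~\eqref{eq_point} says that $q_v$ lies within $C\ell^3\omega_h(\delta)$ of the finite expansion $a_0k_v+\sum_ta_tk_t$ in the RKHS norm. The guarantee is uniform in $h$ and $f$. A filter can therefore be learned from the same sample that is used to apply it.

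\begin{example}
In the graphon model, suppose that $|h'(0)|\le1$ and $|h''|\le1$. The filter $h(\lambda)-h'(0)\lambda$ has derivative at most $|\lambda|$ in absolute value, so its RKHS modulus is at most $\delta/2$. The linear term is a single integral. Hence $h$ costs $\widetilde O(\varepsilon^{-2})$ evaluations on every graphon. The same cost holds in both models for $p(\T_K)$ whenever $p$ has a bounded Lipschitz constant. This includes the learned filters $p=\sum_ia_i\min(\cdot,\sigma_i)$ of~\cite{source} when $\sum_i|a_i|$ is bounded.
\end{example}

\subsection{Implications for Digraphons}

For a non-symmetric $W$, the filters considered in~\cite{source} are functions of $\T_K=\T_W\T_W^*$, where $K=W\square W^*$. They can be applied with access to $W$ alone.

\begin{corollary}\label{cor_di}
Let $W:\cX\times\cX\to[0,1]$ be measurable, let $K=W\square W^*$, and fix $v\in\cX$. From $C\delta^{-2}\ell^9$ non-adaptive evaluations of $W$ one obtains at most $C\delta^{-2}\ell^9$ nodes $t$, and coefficients $a_t(p)$, such that with probability at least $9/10$
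\[
\Big|(p(\T_K)f)(v)-\sum_ta_t(p)f(t)\Big|\le C\ell^3\sup_{|\sigma-\sigma'|\le\delta}|p(\sigma)-p(\sigma')|\;\|f\|_{\cH(K)}
\]
for all continuous $p:[0,1]\to\bR$ and all $f\in\cH(K)$.
\end{corollary}
\begin{proof}
Take two copies of $\cX$, each of mass $1/2$. Let $S$ be the symmetric symbol that equals $W$ from the first copy to the second and vanishes within each copy. Then $\T_S(g_1,g_2)=\frac12(\T_Wg_2,\T_W^*g_1)$. If $f=\T_Wg$, then $(f,0)=\T_S(0,2g)$ and $\|(0,2g)\|=\sqrt2\,\|g\|$. Apply Corollary~\ref{cor_point} to $(f,0)$ and $h(\lambda)=p(\min\{4\lambda^2,1\})$.
\end{proof}

\section{Spectral Resolution and the Cost of Smooth Filters}\label{sec_lower}

\subsection{The Resolution Limit}

For graphons, \eqref{eq_eQ} resolves the eigenvalues of $W$ near $\lambda$ only to within $Q^{-1/2}/|\lambda|$. The next result shows that this loss near the origin cannot be avoided.

\begin{theorem}\label{thm_lower}
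Consider the graphon model. Let $Q\ge C$ and $2Q^{-1/2}\le\sigma_0\le1/2$. There is a smooth filter $h$ that vanishes unless $|\lambda^2-\sigma_0|\le Q^{-1/2}$ and satisfies
\begin{equation}\label{eq_lower}
\Big|\frac{d^ih}{d\sigma^i}\Big|\le C\big(\sqrt Q\,\log^6Q\big)^i\quad(i=0,1,2),\qquad e_Q(h)\ge\frac c{\log Q}.
\end{equation}
The lower bound already holds for step graphons with values in $\{0,1\}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_lower}.
\end{proof}

Since this filter is bounded, it attains~\eqref{eq_eQ} up to logarithmic factors. Thus there is a tradeoff between evaluations and frequency resolution,
\[
(\text{number of evaluations})\times(\text{resolution in the spectrum of }K)^2\approx1,
\]
and it does not depend on the location $\sigma_0$ of the passband.

The hard graphons carry a sign along a cycle of weakly correlated blocks, and a Chebyshev filter reads the sign at the far end. Polynomials of path-like matrices are used in a similar way for sparse matrices in~\cite{ms}. For a fixed set of observations, the loss of information along such a chain is the subject of information percolation~\cite{pw}. To handle adaptive observations we show that the posterior distribution is a high-temperature Ising model, and we use the Gaussian decomposition of such models from~\cite{bb}.

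\subsection{Optimal Rates for H\"older Filters}

For $0<\alpha\le1$, let $\cC^\alpha$ be the set of filters with $|h|\le1$ and $|h(\lambda)-h(\lambda')|\le|\lambda-\lambda'|^\alpha$. For $1<\alpha\le2$, let $\cC^\alpha$ be the set of filters with $|h|\le1$ and $h'\in\cC^{\alpha-1}$.

\begin{theorem}\label{thm_rates}
Let $0<\alpha\le2$ and $r=\min\{1/2,\ \alpha/(2\kappa)\}$. In either model, for $Q\ge C$,
\[
Q^{-r}(\log Q)^{-C}\le\sup_{h\in\cC^\alpha}e_Q(h)\le Q^{-r}(\log Q)^{C}.
\]
The upper bound is attained by non-adaptive algorithms.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_rates}.
\end{proof}

Up to logarithms, the number of evaluations needed for accuracy $\varepsilon$ is therefore as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
&$0<\alpha\le1$&$1\le\alpha\le2$&$\alpha=2$\\\hline
Graphon model&$\varepsilon^{-4/\alpha}$&$\varepsilon^{-4/\alpha}$&$\varepsilon^{-2}$\\
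Kernel model&$\varepsilon^{-2/\alpha}$&$\varepsilon^{-2}$&$\varepsilon^{-2}$
\end{tabular}
\end{center}
Further smoothness does not help, because $h(\lambda)=\lambda$ already costs $\varepsilon^{-2}$.

\begin{remark}
The lower bounds also apply to polynomial filters of unrestricted degree. Indeed, $|e_Q(h)-e_Q(\tilde h)|\le\sup|h-\tilde h|$, and every $h\in\cC^\alpha$ is a uniform limit of polynomials in a fixed multiple of $\cC^\alpha$.
\end{remark}

\section{Discussion and Conclusions}\label{sec_disc}

The kernel $K=W\square W$ was used in~\cite{source} to describe the range of a graphon shift. It also governs the cost of filtering. Its RKHS is a class of signals on which point values can be computed uniformly, and its spectrum is the scale on which $Q$ evaluations give resolution $Q^{-1/2}$. This gives a precise form to the computational advantage anticipated in~\cite{source}. With access to $W$ alone, Lipschitz functions of $\T_K$ cost $\varepsilon^{-2}$ evaluations, while Lipschitz functions of $\T_W$ can cost $\varepsilon^{-4}$.

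The results have three limitations. They count evaluations and not arithmetic, and the powers of the logarithm have not been optimized. The bound~\eqref{eq_eQ} is sharp for each H\"older class with $\alpha\le1$ and in each passband, but an individual filter can be easier, as $h(\lambda)=\lambda$ shows. Finally, Theorem~\ref{thm_lower} concerns graphons. In the kernel model we prove that the resolution $Q^{-1/2}$ is optimal only at frequencies of order one, which suffices for Theorem~\ref{thm_rates}.

\clearpage
\begin{center}
{\LARGE\textbf{Supplementary Material}}
\end{center}

\appendices
\section{Proofs and Auxiliary Lemmas}

We write $a\lesssim b$ for $a\le Cb$, and use the same notation for the semidefinite order. Scalars are identified with multiples of the identity, and $|\cdot|$ is the Euclidean norm.

\subsection{Proof of Theorem~\ref{thm_upper}}\label{app_upper}

We begin with a standard comparison of covariances.

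\begin{lemma}\label{lem_cov}
Let $\xi_1,\dots,\xi_d$ be independent copies of a random vector $\xi$ in a separable Hilbert space, with $\|\xi\|\le r$. Let $\Sigma=\E\,\xi\otimes\xi$, $\Sigma_d=d^{-1}\sum_i\xi_i\otimes\xi_i$ and $L\ge20$. Except with probability $16de^{-L/20}$,
\[
\Sigma_d\preceq2\Sigma+r^2L/d,\qquad\Sigma\preceq2\Sigma_d+r^2L/d .
\]
\end{lemma}
\begin{proof}
By exhausting the space with finite-dimensional subspaces, we may assume that it has finite dimension. We use the following Bernstein inequality~\cite[Theorem~7.3.1]{tropp}. Let $Z_i$ be independent, centered and symmetric, with $\|Z_i\|\le b$ and $\sum\E Z_i^2\preceq V$. Then, for $t\ge\|V\|^{1/2}+b/3$,
\[
\Pr\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le8\,\frac{\tr V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+bt/3}\Big).
\]
Put $\theta=r^2L/d$ and $Z_i=d^{-1}(\Sigma+\theta)^{-1/2}(\xi_i\otimes\xi_i-\Sigma)(\Sigma+\theta)^{-1/2}$. We may take $b=1/L$ and $V=L^{-1}(\Sigma(\Sigma+\theta)^{-1}+e\otimes e)$ for any unit vector $e$. Then $1/L\le\|V\|\le2/L$ and $\tr V/\|V\|\le2d$. The choice $t=1/2$ gives $\pm(\Sigma_d-\Sigma)\preceq(\Sigma+\theta)/2$ with the stated probability.
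\end{proof}

\subsubsection{A coarse decomposition of the shift}

Fix $0<\rho\le1$ and $L\ge20$, and put $d=\lceil L/\rho^2\rceil$ and $\tau=\rho^{2/\kappa}$. A \emph{sample} consists of $d$ independent nodes with law $\mu$. An event is \emph{very likely} if it fails with probability $\lesssim de^{-L/20}$.

Let $J:\cF\to L_2$ be the natural map, which is the identity in the graphon model. For a sample $X=(x_1,\dots,x_d)$ and a function $g$ defined everywhere, put $J_Xg=d^{-1/2}(g(x_s))_{s\le d}$.

Draw independent samples $Y=(y_i)$ and $Y'$. Define $F:\bR^{d+1}\to\cF$ by
\[
Fe_0=u/\sqrt d,\qquad Fe_i=\psi_{y_i}/\sqrt d\quad(1\le i\le d).
\]
Let $F_Y$ be the same map with column $0$ replaced by zero. We have $(Fb)(x)=\langle\phi(x),b\rangle$, where $\phi(x)=d^{-1/2}(u(x),S(x,y_1),\dots,S(x,y_d))$ and $|\phi(x)|^2\le2$.

Let $\beta(x)\in\bR^{d+1}$ minimize
\begin{equation}\label{eq_ridge}
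\|\psi_x-F_Yb\|_\circ^2+\rho^2|b|^2 ,
\end{equation}
where $\|g\|_\circ=\|g\|_\cF$ in the kernel model and $\|g\|_\circ=|J_{Y'}g|$ in the graphon model. Coordinate $0$ of $\beta(x)$ vanishes. After $O(d^2)$ initial evaluations, the vectors $\phi(x)$ and $\beta(x)$ cost $O(d)$ evaluations for each $x$. Put $r_x=\psi_x-F\beta(x)$, and define on $L_2$
\[
\Psi g=\int g(x)\psi_x\,d\mu,\qquad Bg=\int g(x)\beta(x)\,d\mu,\qquad Rg=\int g(x)r_x\,d\mu .
\]
Their sampled versions act on $\bR^d$. Thus $\Psi_Xw=d^{-1/2}\sum_sw_s\psi_{x_s}$, and $B_X$ and $R_X$ are defined in the same way. By construction and~\eqref{eq_cov},
\begin{equation}\label{eq_split}
\T=\Psi J=FBJ+RJ,\qquad\Psi\Psi^*=\T^\kappa .
\end{equation}

\begin{lemma}\label{lem_pilot}
There are an absolute constant $C_0\ge1$ and a very likely event, determined by $Y$ and $Y'$, on which
\begin{equation}\label{eq_pilot}
FF^*\preceq C_0(\T^\kappa+\rho^2),\qquad\|B\|\le C_0,\qquad\|R\|\le C_0\rho,\qquad\|JR\|\le C_0\tau ,
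\end{equation}
and $|\beta(x)|\le1/\rho$ and $\|r_x\|\le5$ for all $x$. For fixed $Y,Y'$ in this event and new independent samples $X,X'$, it is very likely that
\begin{equation}\label{eq_sampled}
\|B_X\|\le C_0,\quad\|R_X\|\le C_0\rho,\quad\|J_{X'}R_X\|\le C_0\tau,\quad|J_XFb|\le C_0(\|JFb\|+\tau|b|)\ \text{ for all }b .
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem_cov} to $\psi_x$ on $Y$. Together with $\|u\|^2/d\le\rho^2$, it gives the first bound in~\eqref{eq_pilot}. It also gives $\Psi\Psi^*\preceq2(F_YF_Y^*+\rho^2)$. Hence the operator $P=\rho^2(F_YF_Y^*+\rho^2)^{-1}$ satisfies
\begin{equation}\label{eq_P}
0\preceq P\preceq1,\qquad\|P^{1/2}\Psi\|^2\le2\rho^2,\qquad\|P^{1/2}F_Y\|\le\rho .
\end{equation}
Comparison with $b=0$ shows that the minimum in~\eqref{eq_ridge} is at most $1$. In particular $|\beta(x)|\le1/\rho$.

\emph{Kernel model.} Here $J=\Psi^*$, $J_X=\Psi_X^*$, $\beta(x)=\rho^{-2}F_Y^*P\psi_x$ and $r_x=P\psi_x$. Therefore
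\[
B=\rho^{-2}F_Y^*P\Psi,\qquad R=P\Psi,\qquad JR=\Psi^*P\Psi ,
\]
and~\eqref{eq_pilot} follows from~\eqref{eq_P}. Lemma~\ref{lem_cov} for $P^{1/2}\psi_x$ gives $\|P^{1/2}\Psi_X\|\lesssim\rho$ and $\|P^{1/2}\Psi_{X'}\|\lesssim\rho$. The sampled forms of the same three formulas then give the first three bounds in~\eqref{eq_sampled}.

For the last bound, Lemma~\ref{lem_cov} for $\psi_x$ gives $|J_XFb|^2\le2\|JFb\|^2+\rho^2\|Fb\|^2$. The first bound in~\eqref{eq_pilot} says that $|F^*g|\lesssim\|Jg\|+\rho\|g\|$. Thus
\[
\|Fb\|^2\le|b|\,|F^*Fb|\lesssim|b|\,(\|JFb\|+\rho\|Fb\|).
\]
It follows that $\|Fb\|^2\lesssim|b|\,\|JFb\|+\rho^2|b|^2$, and so $\rho^2\|Fb\|^2\lesssim\|JFb\|^2+\rho^4|b|^2$, as required.

\emph{Graphon model.} Here $\Psi=\T$ and $\tau=\rho$. Given $Y$, apply Lemma~\ref{lem_cov} on $Y'$ to the vector $(\psi_x,\phi(x))\in L_2\oplus\bR^{d+1}$. For all $g$ and $b$, the function $\varphi=\T g-Fb$ then satisfies
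\begin{equation}\label{eq_two}
|J_{Y'}\varphi|^2\le2\|\varphi\|^2+3\rho^2(\|g\|^2+|b|^2),\qquad\|\varphi\|^2\le2|J_{Y'}\varphi|^2+3\rho^2(\|g\|^2+|b|^2).
\end{equation}
The vector $\beta(x)$ depends linearly on $J_{Y'}\psi_x$. Hence $Bg$ minimizes $|J_{Y'}(\T g-F_Yb)|^2+\rho^2|b|^2$. The competitor $b=\rho^{-2}F_Y^*P\T g$ satisfies
\[
\|\T g-F_Yb\|^2+\rho^2|b|^2=\|P^{1/2}\T g\|^2\le2\rho^2\|g\|^2 .
\]
By the first inequality in~\eqref{eq_two}, the minimum is $\lesssim\rho^2\|g\|^2$. Thus $|Bg|\lesssim\|g\|$, and the second inequality gives $\|Rg\|\lesssim\rho\|g\|$. Moreover $|J_{Y'}F\beta(x)|\le2$. So~\eqref{eq_two} with $g=0$ gives $\|F\beta(x)\|^2\le11$, and $\|r_x\|\le5$.

Lemma~\ref{lem_cov} on $X$, applied to $\beta(x)$, $r_x$ and $\phi(x)$, gives the first, second and fourth bounds in~\eqref{eq_sampled}. Now fix such an $X$. We have $(R_Xw)(x)=\langle\xi(x),w\rangle$ with $\xi(x)=J_X\psi_x-B_X^*\phi(x)$. This vector has norm $\lesssim1$ and second moment $R_X^*R_X\lesssim\rho^2$. Lemma~\ref{lem_cov} on $X'$ gives the third bound.
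\end{proof}

\subsubsection{Estimating the Neumann series of the remainder}

Fix a scale $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $\lambda^\kappa\ge\delta$. Choose $\rho$ so that $C_0\tau=\lambda/4$, and let $L=C_1\ell^2$ with $C_1$ a large absolute constant. Then
\[
c\lambda^{\kappa/2}\le\rho\le\lambda^{\kappa/2},\qquad d\lesssim\ell^2\lambda^{-\kappa},\qquad\eta:=\delta\lambda^{-\kappa}\in[\delta,1].
\]
The event of Lemma~\ref{lem_pilot} fails with probability at most $1/(100\ell)$. Fix $Y,Y'$ in this event, complexify all spaces, and introduce the Hilbert norm
\[
|b|_*^2=\|JFb\|^2+\lambda^2|b|^2 .
\]
For complex $z$ with $|z|\ge\lambda$, define
\begin{equation}\label{eq_series}
M(z)=\sum_{j\ge0}z^{-j}B(JR)^jJF,\qquad U(z)=F+\sum_{j\ge0}z^{-j-1}R(JR)^jJF .
\end{equation}
The series converge because $\|JR\|\le\lambda/4$. They satisfy $M=BJU$ and $zU=zF+RJU$. With~\eqref{eq_split}, this gives the exact identity
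\begin{equation}\label{eq_intertwine}
(z-\T)\,U(z)=F\,(z-M(z)).
\end{equation}

A \emph{chain} consists of independent samples $X_0,\dots,X_\ell$. For $0\le j\le\ell$ put
\[
\Theta_j=(J_{X_j}R_{X_{j-1}})\cdots(J_{X_1}R_{X_0})\,J_{X_0}F .
\]
Averaging over $X_j,X_{j-1},\dots,X_0$ in turn shows that
\[
\E\,B_{X_j}\Theta_j=B(JR)^jJF,\qquad\E\,R_{X_j}\Theta_j=R(JR)^jJF .
\]
Draw $n=\lceil\ell^3\eta^{-2}\rceil$ independent chains. Define $\widehat M(z)$ and $\widehat U(z)$ by truncating~\eqref{eq_series} at $j=\ell$ and replacing each coefficient by its average over the chains.

Since $J_{X'}R_X=J_{X'}\Psi_X-J_{X'}FB_X$, one chain costs $O(\ell d^2)$ non-adaptive evaluations. The cost of the scale $\lambda$ is therefore
\begin{equation}\label{eq_cost}
O(n\ell d^2)=O(\ell^8\delta^{-2}).
\end{equation}
These evaluations determine the matrix $\widehat M(z)$. They also express $\widehat U(z)b$ as a known linear combination of $u$ and of the $\psi_t$ at the sampled nodes.

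\begin{lemma}\label{lem_series}
Except with probability $1/(100\ell)$, for all $|z|\ge\lambda$ and all $b$,
\begin{equation}\label{eq_est}
|(\widehat M-M)(z)\,b|\lesssim\eta\,|b|_*,\qquad\|(\widehat U-U)(z)\,b\|\lesssim\eta\,\lambda^{\kappa/2-1}|b|_* .
\end{equation}
\end{lemma}
\begin{proof}
Regard $Z_j=\lambda^{-j}(B_{X_j}\Theta_j,\ \rho^{-1}R_{X_j}\Theta_j)$ as an operator from $(\bR^{d+1},|\cdot|_*)$ to $\bR^{d+1}\oplus\cF$. By~\eqref{eq_sampled}, $\|Z_j\|\lesssim4^{-j}$ except with probability $\lesssim\ell de^{-L/20}$. For all samples we have
\[
\|B_X\|\le1/\rho,\qquad\|R_X\|\le5,\qquad\|J_XF\|\le\sqrt2,\qquad\|J_{X'}R_X\|\le3/\rho .
\]
Hence $\|Z_j\|\le(C/(\rho\lambda))^{j+1}\le e^{C\ell^2}$ always, with $C$ independent of $C_1$. If $C_1$ is large enough, it follows that $\E\|Z_j\|^2\lesssim16^{-j}$ for $j\le\ell$.

For $p\ge2$ the Schatten $p$-class has type $2$ with constant $\sqrt{p-1}$~\cite{bcl}. By symmetrization, independent centered operators $A_i$ satisfy $\E\|\sum A_i\|_p^2\le4(p-1)\sum\E\|A_i\|_p^2$. Our operators have rank at most $d+1$. For $p=2+\log(d+1)\lesssim\ell$, their Schatten and operator norms therefore agree within a factor $e$. The averages $\bar Z_j$ over the chains thus satisfy
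\[
\E\sum_{j\le\ell}\|\bar Z_j-\E Z_j\|\lesssim\sqrt{\ell/n}\le\eta/\ell .
\]
By Markov's inequality the sum is $\lesssim\eta$ except with probability $1/(100\ell)$. In the same normalization, \eqref{eq_pilot} shows that the omitted terms $j>\ell$ have total norm $\lesssim4^{-\ell}\le\eta$. Since $|\lambda/z|\le1$ and $\rho/|z|\le\lambda^{\kappa/2-1}$, this proves~\eqref{eq_est}.
\end{proof}

\subsubsection{The resolvent}

Let $G=G(z)=(z-\T)^{-1}$ and $y=|\operatorname{Im}z|$. For a large absolute constant $C_2$, put
\[
\Omega_\lambda=\{z:\ \lambda<|z|\le2\lambda,\ \ y\ge C_2\eta\lambda\},\qquad N_g(z)=1+3\lambda\|G(z)g\| .
\]

\begin{lemma}\label{lem_res}
Assume~\eqref{eq_pilot} and~\eqref{eq_est}. For $z\in\Omega_\lambda$ the matrix $z-\widehat M(z)$ is invertible. The vector $\widehat u(z)=\sqrt d\;\widehat U(z)(z-\widehat M(z))^{-1}e_0$ satisfies, for all $\|g\|_\cF\le1$,
\begin{equation}\label{eq_res}
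|\langle\widehat u(z)-G(z)u,\ g\rangle|\lesssim\frac{\ell\eta}{\lambda}\,N_u(z)\,N_g(z).
\end{equation}
\end{lemma}
\begin{proof}
Let $D=|\T|+\lambda$. Then $FF^*\lesssim D^\kappa$ by~\eqref{eq_pilot}, and $J^*J\preceq D^{2-\kappa}$ in both models. For real $t$ we have $|t|+\lambda\le|z-t|+3\lambda$. Hence $\|DG\|\lesssim\lambda/y$, and $\|DG^*g\|=\|DGg\|\le N_g$. Since $D\succeq\lambda$, it follows that
\begin{equation}\label{eq_three}
\|JGF\|\lesssim\lambda/y,\qquad\|JGu\|\le\lambda^{-\kappa/2}N_u,\qquad|F^*G^*g|\lesssim\lambda^{\kappa/2-1}N_g .
\end{equation}

Take any $b$ and put $p=(z-M)b$. By~\eqref{eq_intertwine}, $Ub=GFp$. The identities $zb=p+BJUb$ and $JFb=(1-JR/z)JUb$ then give
\[
|b|_*\lesssim|p|+\|JGFp\| .
\]
Write $p=\widehat p+(\widehat M-M)b$, where $\widehat p=(z-\widehat M)b$. By~\eqref{eq_est}, \eqref{eq_three} and $y\le2\lambda$,
\[
|b|_*\lesssim|\widehat p|+\|JGF\widehat p\|+(\eta\lambda/y)\,|b|_* .
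\]
For large $C_2$ the last term is absorbed by the left side. In particular $z-\widehat M$ is injective, and so invertible.

Now choose $b$ with $\widehat p=\sqrt d\,e_0$, so that $F\widehat p=u$. Then
\[
|b|_*\lesssim\sqrt d+\|JGu\|\lesssim\ell\,\lambda^{-\kappa/2}N_u .
\]
From $Ub=GFp$ we obtain
\[
\widehat u-Gu=(\widehat U-U)b+GF(\widehat M-M)b .
\]
By~\eqref{eq_est} and~\eqref{eq_three}, the inner product of the right side with $g$ is $\lesssim\eta\lambda^{\kappa/2-1}N_g\,|b|_*$ in absolute value. This proves~\eqref{eq_res}.
\end{proof}

\subsubsection{From the resolvent to the filter}

Run the construction at each of the at most $\ell+1$ scales. By~\eqref{eq_cost}, the total number of evaluations and of nodes is $O(\ell^9\delta^{-2})$. With probability at least $9/10$, Lemma~\ref{lem_res} applies at every scale. This event does not depend on the filter, and we work on it from now on. Outside it, any coefficient that is undefined is set to zero.

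Interpolate $h$ linearly in the variable $\sigma$, on the uniform grid through $0$ with mesh $1/\lceil1/\delta\rceil$. This changes $h$ by at most $\omega_h(\delta)$. The interpolant has derivative at most $4\delta^{-1}\omega_h(\delta)|t|^{\kappa-1}$ in absolute value at the point $t$. Constant filters are applied exactly. By scaling, it therefore suffices to prove an error bound $C\ell^3\delta$ for Lipschitz $h$ with $h(0)=0$ and $|h'(t)|\le|t|^{\kappa-1}$.

Extend $h$ to $\bR$ by constants. Let $H(z)=h(\operatorname{Re}z)\chi(|z|)$, where $\chi$ equals $1$ on $[0,1]$, vanishes on $[2,\infty)$ and is linear in between. Then $H$ is Lipschitz with compact support, and $|\bar\partial H(z)|\lesssim|z|^{\kappa-1}$. The Cauchy--Pompeiu formula gives
\[
h(t)=-\frac1\pi\int_{\mathbb C}\frac{\bar\partial H(z)}{z-t}\,dA(z),\qquad|t|\le1 ,
\]
where $dA$ is area measure. Let $h_\Omega$ be the same integral restricted to $\Omega=\bigcup_\lambda\Omega_\lambda$. The algorithm returns the real part of
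\[
\widehat h=-\frac1\pi\int_\Omega\bar\partial H(z)\,\widehat u(z)\,dA(z),
\]
which is a known linear combination of $u$ and the $\psi_t$.

We first bound $h-h_\Omega$. The omitted region consists of a central disc of radius $\lesssim\delta^{1/\kappa}$ and, for each scale, part of a rectangle with sides $4\lambda$ and $2C_2\eta\lambda$. Uniformly in $t$, the disc contributes $\lesssim\delta$. Each rectangle contributes $\lesssim\lambda^{\kappa-1}\eta\lambda\log(2+1/\eta)\lesssim\ell\delta$. Hence $\|h(\T)u-h_\Omega(\T)u\|\lesssim\ell^2\delta$.

Next, the spectral theorem gives $\int_\bR\|G(x\pm iy)g\|^2dx=\pi\|g\|^2/y$. By the Cauchy--Schwarz inequality, for $\|g\|\le1$ and $0<y\le2\lambda$,
\[
\int_{|x|\le2\lambda}N_u(x\pm iy)\,N_g(x\pm iy)\,dx\lesssim\lambda^2/y .
\]
By~\eqref{eq_res}, a nonempty $\Omega_\lambda$ therefore contributes to $|\langle\widehat h-h_\Omega(\T)u,g\rangle|$ at most a constant times
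\[
\lambda^{\kappa-1}\cdot\frac{\ell\eta}\lambda\int_{C_2\eta\lambda}^{2\lambda}\frac{\lambda^2}y\,dy\lesssim\ell^2\eta\lambda^\kappa=\ell^2\delta .
\]
Summing over the scales and taking the supremum over $g$ gives $\|\widehat h-h(\T)u\|\lesssim\ell^3\delta$. \qed

\subsection{Proof of Theorem~\ref{thm_lower}}\label{app_lower}

The auxiliary notation of the previous subsection is no longer used. In each construction below we give two distributions on inputs. The transcripts of any deterministic algorithm under the two distributions will be within total variation distance $1/10$. Consequently no algorithm, randomized or not, identifies a uniformly chosen one of them with probability greater than $0.55$.

\subsubsection{Large frequencies}

\begin{lemma}\label{lem_coin}
Let $0<\lambda_0\le3/4$ and $\lambda_1=\lambda_0+\frac1{20}\sqrt{\lambda_0/Q}$. In both models, every filter satisfies
\[
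e_Q(h)\ge\tfrac15\sqrt{\lambda_0}\,|h(\lambda_1)-h(\lambda_0)| .
\]
\end{lemma}
\begin{proof}
Divide $[0,1]$ into $m$ equal intervals and take $v$ in the first. Let $A$ contain the first interval, and each other interval independently with probability $\lambda_i$, where $i\in\{0,1\}$ is unknown. Put $S=1_{A\times A}$ and $f=\frac12\sqrt{\lambda_0}\,1_A$. The norm of $1_A$ in $\cH(K)$ is $1$ in the kernel model and $\mu(A)^{-1/2}$ in the graphon model. As $m\to\infty$, the signal $f$ is thus admissible with probability tending to $1$. Also, $(h(\T)f)(v)=\frac12\sqrt{\lambda_0}\,h(\mu(A))$ tends in probability to $\frac12\sqrt{\lambda_0}\,h(\lambda_i)$.

An algorithm with error below the stated bound would therefore identify $i$ with probability at least $2/3-o(1)$. However, $Q$ evaluations involve at most $2Q$ of the independent coins. The relative entropy between the transcripts is at most $2Q(\lambda_1-\lambda_0)^2/(\lambda_0(1-\lambda_0))\le1/50$. By Pinsker's inequality their distance is at most $1/10$.
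\end{proof}

Put $\ell=\lceil\log_2Q\rceil$, and suppose that $\sigma_0>1/(32\ell^2)$. Take $\lambda_0=\sqrt{\sigma_0}$. The gap $\lambda_1^2-\lambda_0^2$ lies between $c\,\ell^{-3/2}Q^{-1/2}$ and $Q^{-1/2}$. Let $h$ be a smooth bump of height $1$ in the variable $\sigma$, centered at $\sigma_0$, whose radius is this gap. Lemma~\ref{lem_coin} gives~\eqref{eq_lower}.

From now on we assume $2Q^{-1/2}\le\sigma_0\le1/(32\ell^2)$, and we put
\[
N=\Big\lfloor\frac1{32\ell^2\sigma_0}\Big\rfloor\in[1,\sqrt Q],\qquad n=2\ell N,\qquad\gamma=Q^{-1/2}\ell^{-2}.
\]
Note that $\gamma N\le\ell^{-2}$.

\subsubsection{A Gaussian array with a hidden sign}

Divide $n$ columns into blocks $I_j$ of size $N$, indexed by $j\in\mathbb Z/2\ell\mathbb Z$. Let $s\in\{\pm1\}$ be unknown. Let $\zeta\in\{\pm1\}^n$ equal $1$ on $I_0$ and $s$ on $I_\ell$, with independent uniform signs elsewhere. For each $j$ there are $m$ rows. Such a row $x$ has entries
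\[
y_{xw}=\xi_{xw}+\sqrt\gamma\,g_x\zeta_w,\qquad w\in I_j\cup I_{j+1},
\]
where all $\xi_{xw}$ and $g_x$ are independent standard Gaussians.

\begin{lemma}\label{lem_hidden}
Let $Q\ge C$ and let $m$ be arbitrary. For a deterministic algorithm that adaptively reads $Q$ entries $y_{xw}$, the transcripts under $s=1$ and $s=-1$ are within total variation distance $1/10$.
\end{lemma}

We prepare the proof with two further lemmas. We may assume that no entry is read twice. Let $y_x\in\bR^n$ contain the entries read in row $x$, with zeros elsewhere, and let $i_x$ be their number. Put $\nu(i)=\gamma/(1+\gamma i)$ and
\[
A=\sum_x\nu(i_x)\,\off(y_xy_x^\top),
\]
where $\off$ sets the diagonal to zero. Given $\zeta$, any $i$ fixed entries of a row have covariance $1+\gamma\zeta\zeta^\top$, restricted to their columns. This matrix has determinant $1+\gamma i$ and inverse $1-\nu(i)\zeta\zeta^\top$. Each query is determined by the earlier answers. Hence the density of the transcript given $\zeta$ is
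\begin{equation}\label{eq_ising}
(\text{a factor independent of }\zeta)\times\exp(\zeta^\top A\zeta/2).
\end{equation}

\begin{lemma}\label{lem_norm}
For $Q\ge C$ and every fixed $\zeta$, we have $\|A\|\le1/20$ with probability at least $0.99$.
\end{lemma}
\begin{proof}
At step $t$ the algorithm reads a value $Y_t$ in some row and in column $w_t$. Let $p_t\in\bR^n$ be the part of that row that was read before step $t$, and let $i_t<2N$ be its number of entries. Put $V=\sum_tp_tp_t^\top$. Steps with the same column belong to different rows, so
\begin{equation}\label{eq_col}
\sum_{t:\,w_t=w}i_t\le Q\qquad\text{for every column }w .
\end{equation}
We claim that, with probability $1-o(1)$ as $Q\to\infty$,
\begin{equation}\label{eq_good}
Y_t^2\lesssim\ell\quad\text{and}\quad\langle p_t,\zeta\rangle^2\lesssim\ell\,i_t\quad\text{for all }t,\qquad\|V\|\lesssim Q\ell^2 .
\end{equation}

Number the rows in the order in which they are first read. Their variables $g_x$ are independent standard Gaussians, so $g_x^2\lesssim\ell$ for all of them with probability $1-o(1)$. Given all the $g_x$, the successive noise values $\xi_t$ are independent standard Gaussians. Hence
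\begin{equation}\label{eq_subg}
\Pr\Big(\Big|\sum_t\theta_t\xi_t\Big|>a\Big)\le2e^{-a^2/2}
\end{equation}
whenever the $\theta_t$ are predictable and $\sum\theta_t^2\le1$. This gives the first bound in~\eqref{eq_good}. The inner product of $\zeta$ with the first $i$ entries read in row $x$ is $\sum\xi_{xw}\zeta_w+i\sqrt\gamma\,g_x$. Since $\gamma i\le1$, the second bound follows from~\eqref{eq_subg} and a union bound over $i$ and the row number.

For the third bound, write $V=\sum_{i=1}^{2N}P_i^\top P_i$, where the rows of $P_i$ are the $p_t$ with $i_t=i$. They come from at most $Q/i$ distinct rows of the array. Fix $i$ and a set of $\lfloor Q/i\rfloor$ row numbers. Let $\Xi$ contain the noise parts of the first $i$ entries read in each of these rows, with zeros elsewhere. For fixed unit vectors, the bilinear form of $\Xi$ satisfies~\eqref{eq_subg}. Taking $1/4$-nets of the two spheres gives
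\[
\Pr(\|\Xi\|>2a)\le2\cdot9^{\,n+Q/i}e^{-a^2/2}.
\]
Choose $a^2=C(n+\ell Q/i)$, and take a union bound over $i$ and the at most $Q^{Q/i}$ sets. The remaining part of $P_i$, with entries $\sqrt\gamma\,g_x\zeta_w$, has squared Frobenius norm $\lesssim\gamma\ell Q\le\ell Q/i$. Thus
\[
\|V\|\lesssim\sum_{i\le2N}(n+\ell Q/i)\lesssim\ell N^2+Q\ell^2\lesssim Q\ell^2 ,
\]
which proves~\eqref{eq_good}.

Now condition only on $\zeta$ and the past of the transcript. Then $Y_t$ is Gaussian, with mean $\mu_t=\nu(i_t)\zeta_{w_t}\langle p_t,\zeta\rangle$ and variance $1+\nu(i_t)\le2$. Put $E_t=e_{w_t}p_t^\top+p_te_{w_t}^\top$. Summing the changes of $A$ over the steps gives
\[
A=\sum_t\nu(i_t+1)(Y_t-\mu_t)E_t+\sum_t\nu(i_t+1)\mu_tE_t-\sum_t\big(\nu(i_t)-\nu(i_t+1)\big)\off(p_tp_t^\top).
\]
We bound the three sums on the event~\eqref{eq_good}. The coefficients of the third sum lie in $[0,\gamma^2]$, so its norm is at most $2\gamma^2\|V\|\lesssim\ell^{-2}$. By the Cauchy--Schwarz inequality and~\eqref{eq_col}, the norm of the second sum is at most
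\[
2\gamma\Big(\max_w\sum_{t:\,w_t=w}\mu_t^2\Big)^{1/2}\|V\|^{1/2}\lesssim\gamma^2Q\ell^{3/2}\le\ell^{-2}.
\]

The first sum has the form $\sum_t\epsilon_tB_t$, where $\epsilon_t$ is conditionally standard Gaussian and $B_t$ is predictable and symmetric. Since $p_t\perp e_{w_t}$, we have $B_t^2\preceq2\gamma^2(|p_t|^2e_{w_t}e_{w_t}^\top+p_tp_t^\top)$. So~\eqref{eq_col} and~\eqref{eq_good} give $\|\sum B_t^2\|\lesssim\gamma^2Q\ell^2=\ell^{-2}$. The matrix martingale bound of~\cite[Theorem~2.3]{freedman}, applied with $\E\,e^{\theta\epsilon B}=e^{\theta^2B^2/2}$, states that
\[
\Pr\Big(\Big\|\sum\epsilon_tB_t\Big\|\ge a\ \text{ and }\ \Big\|\sum B_t^2\Big\|\le b\Big)\le2n\,e^{-a^2/(2b)} .
\]
For $a=1/40$ and $b=C\ell^{-2}$ the right side is $o(1)$, because $\log n\lesssim\ell$.
\end{proof}

\begin{lemma}\label{lem_decay}
Give each index $w$ of a finite set an integer level $l(w)$, and put $\Lambda=\operatorname{diag}(2^{l(w)})$. Let $A$ be symmetric, with $\|A\|\le1/20$ and $A_{ww'}=0$ whenever $|l(w)-l(w')|>1$. Let $\bar\zeta(b)$ be the mean of the distribution on sign vectors proportional to $\exp(\zeta^\top A\zeta/2+b^\top\zeta)$. Then
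\[
|\Lambda(\bar\zeta(b)-\bar\zeta(b'))|\le2\,|\Lambda(b-b')|\qquad\text{for all }b,b' .
\]
\end{lemma}
\begin{proof}
Replacing $A$ by $P=A+1/10\succ0$ does not change the distribution. With respect to the levels, $A$ is block tridiagonal, and each of its three block diagonals has norm at most $\|A\|$. Hence
\[
\|\Lambda P\Lambda^{-1}\|\le\tfrac1{10}+\big(1+2+\tfrac12\big)\tfrac1{20}<\tfrac12 .
\]
Given $\zeta$, let $\varphi$ be Gaussian with mean $P\zeta$ and covariance $P$. The joint density is proportional to $\exp((\varphi+b)^\top\zeta-\varphi^\top P^{-1}\varphi/2)$. Therefore $\bar\zeta(b)=\E\tanh(\varphi+b)$, with $\tanh$ taken coordinatewise. The density of $\varphi$ is proportional to $e^{-\varphi^\top P^{-1}\varphi/2}\prod_w\cosh(\varphi_w+b_w)$. This law is stationary for the Langevin diffusion
\[
d\varphi_t=\big(-\varphi_t+P\tanh(\varphi_t+b)\big)\,dt+\sqrt{2P}\,d\mathcal B_t .
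\]
Run the stationary diffusions for $b$ and $b'$ with the same Brownian motion $\mathcal B$. Their difference satisfies $\dot\Delta_t=-\Delta_t+PD_t(\Delta_t+b-b')$, where $D_t$ is diagonal with entries in $[0,1]$. Thus
\[
\frac d{dt}|\Lambda\Delta_t|\le-\tfrac12|\Lambda\Delta_t|+\tfrac12|\Lambda(b-b')|
\]
for almost every $t$, and $\limsup_{t\to\infty}|\Lambda\Delta_t|\le|\Lambda(b-b')|$. For every $t$ we have $\bar\zeta(b)-\bar\zeta(b')=\E\,D_t(\Delta_t+b-b')$. The vector under the expectation is a difference of two values of $\tanh$, so it is bounded. Letting $t\to\infty$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_hidden}]
Fix a transcript with $\|A\|\le1/20$. Call the columns outside $I_0\cup I_\ell$ hidden. The level of a hidden column is the cyclic distance from its block to $I_0$. The matrix $A$ couples only equal or adjacent blocks, so its restriction $A'$ to the hidden columns satisfies the hypotheses of Lemma~\ref{lem_decay}.

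Let $b_0$ and $b_1$ be the restrictions of $A1_{I_0}$ and $A1_{I_\ell}$ to the hidden columns. They are supported on levels $1$ and $\ell-1$, and have norm at most $\sqrt N/20$. Let $Z(b)=\sum_\zeta\exp(\zeta^\top A'\zeta/2+b^\top\zeta)$, where the sum is over the hidden signs. By~\eqref{eq_ising}, the likelihood ratio of $s=1$ to $s=-1$ is $Z(b_0+b_1)/Z(b_0-b_1)$. The gradient of $\log Z$ is the odd function $\bar\zeta$, so
\[
\log\frac{Z(b_0+b_1)}{Z(b_0-b_1)}=\int_{-1}^1\big\langle b_1,\ \bar\zeta(b_0+tb_1)-\bar\zeta(tb_1)\big\rangle\,dt .
\]
By Lemma~\ref{lem_decay}, the absolute value is at most $4\,|\Lambda^{-1}b_1|\,|\Lambda b_0|\le N2^{-\ell}\le Q^{-1/2}$. With Lemma~\ref{lem_norm}, the total variation distance is at most $0.01+Q^{-1/2}$.
\end{proof}

\subsubsection{The graphon and the filter}

Let $U_{xw}=\sign y_{xw}$ wherever $y_{xw}$ is defined, and let $U_{xw}=0$ elsewhere. Append one row $x_*$ equal to $1_{I_\ell}$. The matrix $U$ now has $n'=2\ell m+1$ rows.

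Let $\theta\in[1/2,1]$ be a number chosen below. Assign to each column $w$ two intervals $(w,\pm)$ of length $\theta/(4n)$. Assign to each row $x$ two intervals $(x,\pm)$ of length $\theta/(4n')$. Place all these intervals disjointly in $[0,1]$. Let $W=1$ between $(x,\epsilon)$ and $(w,\epsilon')$ when $\epsilon\epsilon'U_{xw}=1$, and let $W=0$ everywhere else. One evaluation of $W$ can be simulated by reading at most one entry of the array. Take $v$ in the interval $(x_*,+)$.

Identify $\varphi\in\bR^n$ with the function that equals $\pm\varphi_w$ on $(w,\pm)$ and vanishes elsewhere, and do the same for rows. Then $\T$ acts from columns to rows as $\theta U/(4n)$, and from rows to columns as $\theta U^\top/(4n')$. So $\T^2$ acts on $\bR^n$ as $\Gamma_m=\theta^2U^\top U/(16nn')$.

Let $\zeta_j=\zeta\,1_{I_j}$ and $\gamma'=\frac2\pi\arcsin\frac\gamma{1+\gamma}$, which lies between $c\gamma$ and $\gamma$. By the arcsine law for Gaussian signs, distinct entries of one row satisfy $\E[U_{xw}U_{xw'}\mid\zeta]=\gamma'\zeta_w\zeta_{w'}$. By the law of large numbers, as $m\to\infty$,
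\[
\Gamma_m\longrightarrow\Gamma=\frac{\theta^2}{64\ell^2N}\Big(2(1-\gamma')+\gamma'\sum_j(\zeta_j+\zeta_{j+1})(\zeta_j+\zeta_{j+1})^\top\Big).
\]
Consequently $\Gamma\succeq a-b$ and $\Gamma\zeta_j=a\zeta_j+\frac b2(\zeta_{j-1}+\zeta_{j+1})$, where
\[
a=\frac{\theta^2(1+\gamma'(N-1))}{32\ell^2N},\qquad b=\frac{\theta^2\gamma'}{32\ell^2}.
\]
For $\theta=1$ the choice of $N$ gives $\sigma_0\le a\le4\sigma_0$. We can therefore fix $\theta\in[1/2,1]$ so that $a=\sigma_0$. The number $b$ is of order $Q^{-1/2}\ell^{-4}$, and $b\le\sigma_0/4$.

Take the signal $f=\sqrt{\sigma_0}\,\zeta_0$. It does not depend on $s$ or on the array, so evaluating it reveals nothing. With probability tending to $1$ as $m\to\infty$ we have $\Gamma_m\succeq\sigma_0/2$. In that case $f=\T g$ with $g=\T\Gamma_m^{-1}f$, and
\[
\|f\|_{\cH(K)}^2\le\|g\|^2=\langle f,\Gamma_m^{-1}f\rangle_{L_2}\le2\|\zeta_0\|_{L_2}^2=\frac\theta{2\ell}\le1 .
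\]

Let $p$ be the Chebyshev polynomial of degree $\ell$, multiplied by a smooth cutoff that equals $1$ on $[-1,1]$ and vanishes for $|t|\ge1+\ell^{-2}$. The polynomial is bounded by an absolute constant on the larger interval. By Markov's inequality for polynomials, the cutoff can be chosen so that $|p^{(i)}|\lesssim\ell^{2i}$ for $i\le2$. Define
\[
h(\lambda)=\frac\lambda{\sqrt{\sigma_0}}\;p\Big(\frac{\lambda^2-\sigma_0}b\Big).
\]
This filter vanishes unless $|\lambda^2-\sigma_0|\le2b\le Q^{-1/2}$. Its derivatives in $\sigma$ of order $i\le2$ are $\lesssim(\ell^2/b)^i\lesssim(\sqrt Q\,\ell^6)^i$.

On the span of the $\zeta_j$ we have $(\Gamma-\sigma_0)/b=(\Pi+\Pi^{-1})/2$, where $\Pi\zeta_j=\zeta_{j+1}$ is a unitary shift of order $2\ell$. The Chebyshev identity gives
\[
p\Big(\frac{\Gamma-\sigma_0}b\Big)\zeta_0=\tfrac12(\Pi^\ell+\Pi^{-\ell})\zeta_0=\zeta_\ell=s\,1_{I_\ell}.
\]
Hence, in probability as $m\to\infty$,
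\[
(h(\T)f)(v)=\frac\theta{4n}\Big\langle1_{I_\ell},\ p\Big(\frac{\Gamma_m-\sigma_0}b\Big)\zeta_0\Big\rangle\longrightarrow\frac{\theta s}{8\ell}.
\]
If $e_Q(h)<1/(20\ell)$, the sign of the estimate would identify $s$ with probability at least $2/3-o(1)$ as $m\to\infty$. This contradicts Lemma~\ref{lem_hidden}. \qed

\subsection{Proof of Theorem~\ref{thm_rates}}\label{app_rates}

\emph{Upper bounds.} In the kernel model, every $h\in\cC^\alpha$ has $\omega_h(\delta)\le\delta^{\min\{\alpha,1\}}$. In the graphon model we have $|\lambda-\lambda'|^2\le2|\sigma(\lambda)-\sigma(\lambda')|$, so $\omega_h(\delta)\lesssim\delta^{\alpha/2}$ when $\alpha\le1$. In these cases~\eqref{eq_eQ} gives the result.

Now consider the graphon model with $1<\alpha\le2$, and put $h_1(\lambda)=h(\lambda)-h'(0)\lambda$. Then $|h_1'(\lambda)|\le|\lambda|^{\alpha-1}$. The increments of $h_1$ are thus bounded by those of $\sign(\sigma)|\sigma|^{\alpha/2}$, and $\omega_{h_1}(\delta)\lesssim\delta^{\alpha/2}$. Apply Corollary~\ref{cor_point} to $h_1$ with half of the evaluations. Use the other half to estimate $(\T f)(v)=\int S(v,x)f(x)\,d\mu(x)$ by plain Monte Carlo. Since $|f|\le1$, this second error is $O(Q^{-1/2})$ with probability at least $9/10$.

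\emph{Lower bounds.} In the kernel model, apply Lemma~\ref{lem_coin} with $\lambda_0=1/2$. Take $h(\lambda)=\frac12|\lambda-\frac12|^\alpha$ if $\alpha\le1$, and $h(\lambda)=\lambda$ if $\alpha>1$. This gives $e_Q(h)\ge c\,Q^{-\min\{\alpha,1\}/2}$.

In the graphon model, take the filter $h$ of Theorem~\ref{thm_lower} with $\sigma_0=2Q^{-1/2}$. It is supported where $|\lambda|$ is of order $Q^{-1/4}$. Put $D=Q^{1/4}\log^6Q$. By the chain rule, $|d^ih/d\lambda^i|\lesssim D^i$ for $i\le2$. Hence $cD^{-\alpha}h\in\cC^\alpha$, and
\[
e_Q(cD^{-\alpha}h)=cD^{-\alpha}e_Q(h)\ge Q^{-\alpha/4}(\log Q)^{-C}.
\]
This completes the proof. \qed

\end{document}
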